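# What a Shadow Hides About Material Reflectance

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a single image of a sphere reveals about a sum-of-lobes BRDF, in the model of Chandraker and Ramamoorthi, when the source is oblique and only lit, visible normals are recorded. The lobes are monotonic and are defined without clamping at all of these normals. Their number, directions and profiles are unknown. We give a necessary and sufficient condition for uniqueness, in terms of the orders to which the lobes vanish. It can fail for two non-linear, non-quadratic lobes.

Our main result is a lower bound for the BRDFs that are unique. If the lobes vanish like powers $t^{p_1},\dots,t^{p_K}$, an image error of at most $\varepsilon$ can conceal spurious lobes of size $\varepsilon^\gamma$, where $\gamma$ is an explicit product with one factor per lobe. A matching upper bound holds away from the shadow boundary, the silhouette and the plane of incidence. For Phong lobes with exponents $2,4,\dots,2K$, directed strictly between source and camera, $\gamma=\frac12\,3^{1-K}$. Within this setting, we also confirm the conjecture that fitting three lobes is ill-conditioned.

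## 1. Introduction

The appearance of many materials is well described by a few lobes, each concentrated around a preferred direction. Chandraker and Ramamoorthi [2] turned this observation into a semiparametric model of the bidirectional reflectance distribution function (BRDF). Under a directional source, the intensity at surface normal $\mathbf n$ is

$$\rho(\mathbf n)=\sum_{i=1}^K f_i(\boldsymbol\alpha_i^\top\mathbf n),\tag{1}$$

with unknown directions $\boldsymbol\alpha_i$ and unknown increasing profiles $f_i$ on $[0,1]$ that vanish at $0$. They give uniqueness results for one and two lobes, against competing explanations with any number of lobes. They leave three lobes open and conjecture that this case is ill-conditioned.

In this paper, we ask how far such guarantees can be extended. The two-lobe argument of [2] works in a full neighborhood of a normal perpendicular to both lobes. When the lobes lie in the plane of incidence, that normal is a *horn* of the lit region, where the shadow boundary meets the silhouette. A photograph records only a wedge of its neighborhood. We show that the behavior of the lobes in this wedge decides both uniqueness and the attainable accuracy.

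The answer is simplest when lobe $j$ vanishes like $t^{p_j}$, with $p_1\le\dots\le p_K$. Give weight $1$ to a lobe along the source or the view, and weight $2$ to a lobe between them. Let $d_j+1$ be the total weight of the first $j$ lobes, and let $d_0=0$. Then the BRDF is unique exactly when $p_j>d_j$ for all $j$. In that case, the worst error in the lobes that is consistent with an image error of at most $\varepsilon$ has order $\varepsilon^\gamma$, where

$$\gamma=\prod_{j=1}^K\frac{p_j-d_j}{p_j-d_{j-1}}.\tag{2}$$

The product arises because errors compound. Noise allows a small part of the first lobe to be moved to other directions. This gives the second lobe enough slope to lose a larger part while remaining monotonic, and so on.

For an oblique source and unclamped lobes, as specified in Section 3, our contributions are:

- An exact criterion for uniqueness, for any number of lobes (Proposition 2).
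- For lobes that vanish like powers, a lower bound with exponent (2), which can be exponentially small in $K$ (Proposition 3).
- A matching upper bound in the interior of the image, uniform in the number of fitted lobes (Proposition 4).
- A separation between two and three such lobes, even when their directions are known (Proposition 5).

## 2. Related Work

The closest work is [2], which builds on the identifiability of additive index models [14]. Chen and Samworth [3] prove consistency for shape-constrained index models with a known number of linearly independent directions. In our problem, the number is unknown and any three directions are dependent. The conditioning of inverse rendering has also been studied in the frequency domain [9], for the recovery of lighting or reflectance as a whole. We study the separation of reflectance into lobes.

Two of our ingredients are classical. Ridge function decompositions are unique up to polynomials [1, 5]. Positive moment problems on an interval are governed by a count in which interior nodes weigh twice as much as endpoints [8]. For lobes that are monomials of one common degree, our criterion reduces to that count. Wang and Yuan [12] discuss the same link between quadrature and non-negative tensor decompositions. What we add is the interaction between different degrees, for arbitrary monotonic profiles and under noise.

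Our upper bound uses non-negative polynomials that vanish at the true directions, as in super-resolution of positive measures [4, 10]. For mixtures with a known kernel, worst-case exponents decay like $1/K$ [7, 13]. With unknown profiles, we find that they can decay exponentially. The compounding resembles Sturm's error bounds for linear matrix inequalities [11], where every step of facial reduction can halve the exponent. To our knowledge, neither the exponent (2) nor the general criterion has appeared before.

## 3. Representation

**Notation:** The source $\mathbf s$ and view $\mathbf v$ are known, linearly independent unit vectors, with bisector $\mathbf h$. The letters $c,C$ denote positive constants. They may depend on $\mathbf s$, $\mathbf v$, the true BRDF and the region $U$ defined below. They never depend on the noise level, on the competing BRDF, or on its number of lobes.

**Setup:** An orthographic image of a sphere records (1) on

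$$\Omega=\{\mathbf n\in\mathcal S^2:\ \mathbf s^\top\mathbf n>0,\ \mathbf v^\top\mathbf n>0\}.$$

The horns are the two unit vectors perpendicular to $\mathbf s$ and $\mathbf v$. We measure an image error $e$ by $\|e\|_\infty=\sup_\Omega|e|$, or by the least squares norm over the image plane, $\|e\|_2^2=\int_\Omega e^2\,(\mathbf v^\top\mathbf n)\,d\mathbf n$.

**BRDF Abstraction:** We adopt conditions (L1)–(L4) of [2] in the following form. A profile $f$ is continuous on $[0,1]$ with $f(0)=0$, and has a continuous derivative $f'>0$ on $(0,1]$. Since its domain is $[0,1]$, we require $\boldsymbol\alpha^\top\mathbf n\ge0$ on $\Omega$. We call such a lobe *unclamped*.

**Proposition 1.** *A lobe is unclamped if and only if its direction is a positive multiple of $(1-b)\mathbf s+b\mathbf v$ for some $b\in[0,1]$.*

*Proof.* Sufficiency is clear. Conversely, $\boldsymbol\alpha^\top\mathbf n\ge0$ holds at both horns by continuity. They are antipodal, so $\boldsymbol\alpha=A\mathbf s+B\mathbf v$. Evaluating on the silhouette and on the shadow boundary gives $A\geq 0$ and $B\ge0$. $\square$

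The directions identified in the experiments of [2], such as $\mathbf s$, $\mathbf v$, $\mathbf h$, $2\mathbf s+\mathbf v$ and $4\mathbf s+3\mathbf v$, are all of this form. We identify a direction with its parameter $b$, and put

$$x=(x_1,x_2)=(\mathbf s^\top\mathbf n,\mathbf v^\top\mathbf n),\qquad \ell_b(x)=(1-b)x_1+bx_2.$$

As $\mathbf n$ ranges over $\Omega$ minus the plane of incidence, $x$ ranges over an open convex set $X$. This is the part of the open positive quadrant inside an ellipse centered at the origin. Both horns map to the origin. The Jacobian of $\mathbf n\mapsto x$ is at most $1$, so

$$\int_X e^2\,x_2\,dx\le\|e\|_2^2.\tag{3}$$

We absorb the length of $(1-b)\mathbf s+b\mathbf v$ into the profile, whose domain becomes an initial subinterval of $[0,1]$. A BRDF is then a family $\mathbf f=(f_b)_{b\in[0,1]}$, in which finitely many members are profiles and the rest are zero. Its image is

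$$\rho_{\mathbf f}(x)=\sum_b f_b(\ell_b(x)).$$

Throughout, $\mathbf f$ is the true BRDF, with distinct directions $a_1,\dots,a_K$, and $\mathbf g$ is a competitor. We write $e_b=g_b-f_b$ and $e=\rho_{\mathbf g}-\rho_{\mathbf f}$. We call $\mathbf f$ *unique* if $e=0$ implies that every $e_b$ vanishes on its observed range $\ell_b(X)$.

**Orders and Weights:** The *order* of a profile is the least positive integer $d$ with $\liminf_{t\to0}t^{1-d}f'(t)>0$, or $\infty$ if there is none. A profile has *exponent* $p>0$ if $ct^{p-1}\le f'(t)\le Ct^{p-1}$. Its order is then $\lceil p\rceil$. The Phong profile $t^p$ is an example.

We number the true lobes so that their orders satisfy $o_1\le\dots\le o_K$. When they all have exponents, we arrange that $p_1\le\dots\le p_K$. Put $m_i=1$ if $a_i\in\{0,1\}$, and $m_i=2$ otherwise. In the second case we call the lobe *interior*. For $1\le j\le K$, define

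$$d_j=m_1+\dots+m_j-1,\qquad Q_j(b)=\prod_{i\le j}|b-a_i|^{m_i},$$

and let $Q_0=1$. On $[0,1]$, $Q_j$ is a non-negative polynomial of degree $d_j+1$ that vanishes exactly at $a_1,\dots,a_j$.

**Error in the Lobes:** Fix a compact set $U\subset X$ with non-empty interior. For a function $\phi$ on $[0,1]$, let

$$E_\phi(x)=\sum_b\phi(b)\,e_b(\ell_b(x)),\qquad \operatorname{err}(\mathbf f,\mathbf g)=\sup_{\|\phi\|_{C^2}\le1}\|E_\phi\|_{L^2(U)}.\tag{4}$$

Thus $E_\phi$ is the image difference after both BRDFs are edited with the same direction-dependent gain. The gain $Q_K$ measures the light that $\mathbf g$ assigns to wrong directions. A bump around $a_i$ measures the error in lobe $i$.

## 4. Uniqueness of BRDF Estimation

### 4.1. An Ambiguous 2-lobe BRDF

The two-point Gauss rule and Simpson's rule both compute $\int_0^1\ell_b^3\,db$ exactly. With $a_\pm=\frac12\pm\frac1{2\sqrt3}$, this gives

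$$\tfrac12\ell_{a_-}^3+\tfrac12\ell_{a_+}^3=\tfrac16\ell_0^3+\tfrac23\ell_{1/2}^3+\tfrac16\ell_1^3.\tag{5}$$

The left side has two non-linear, non-quadratic lobes with independent directions. The right side has three lobes, along $\mathbf s$, $\mathbf h$ and $\mathbf v$. So the conclusion of [2, Proposition 6] needs a further hypothesis when only $\Omega$ is observed.

### 4.2. Two Basic Identities

The first identity generalizes (5). Let $\mathcal B$ consist of $a_1,\dots,a_K$ and one arbitrary *extra direction* from each component of $[0,1]\setminus\{a_1,\dots,a_K\}$. It has $d_K+2\le2K+1$ elements.

**Lemma 1.** *For each $j=1,\dots,K$, there are numbers $c_j(b)$, negative at $a_1,\dots,a_j$ and positive on the rest of $\mathcal B$, such that*

$$\sum_{b\in\mathcal B}c_j(b)\,\ell_b^{d_j}=0.\tag{6}$$

*Proof.* Choose one point of $\mathcal B$ in each component of $[0,1]\setminus\{a_1,\dots,a_j\}$. These points alternate with $a_1,\dots,a_j$, giving $d_j+2$ nodes in all. The divided difference on these nodes has weights of alternating sign. It annihilates polynomials in $b$ of degree at most $d_j$, including $\ell_b(x)^{d_j}$. Choose its sign so that the weights at $a_1,\dots,a_j$ are negative. Now sum over all choices of points. Every other element of $\mathcal B$ occurs in some choice. $\square$

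The second identity expresses a gain as a derivative. A polynomial of degree at most $w$ can be written as $P(b)=\sum_kP_k(1-b)^{w-k}b^k$. The operator $D_{P,w}=\sum_kP_k\,\partial_1^{w-k}\partial_2^k$ then satisfies

$$D_{P,w}\,[g(\ell_b)]=P(b)\,g^{(w)}(\ell_b).\tag{7}$$

For continuous $g$, this holds in the sense of distributions.

### 4.3. General K-lobe BRDFs

**Proposition 2.** *A BRDF with unclamped lobes is unique if and only if $o_j>d_j$ for all $j=1,\dots,K$.*

*Proof.* Suppose $o_j\le d_j$ for some $j$. Then $d_j\ge1$, and $f_{a_i}'(t)\ge ct^{d_j-1}$ for all $i\le j$. So $g_b(t)=f_b(t)+\delta c_j(b)t^{d_j}$ is a profile for every $b\in\mathcal B$, if $\delta>0$ is small. By (6), this different BRDF has the same image.

Conversely, suppose $o_j>d_j$ for all $j$, and $e=0$. Apply (7) with a polynomial that vanishes at all but one of the directions of $\mathbf f$ and $\mathbf g$. It shows that each $e_b$ is a polynomial on $\ell_b(X)$. The constant terms vanish because $e_b(0)=0$.

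Assume these polynomials are not all zero. Let $d\ge1$ be the lowest degree that occurs in any of them, and let $z(b)$ be the coefficient of $t^d$ in $e_b$. Then $\sum_bz(b)\ell_b^d=0$. Comparing coefficients in $x$ gives

$$\sum_bz(b)P(b)=0\quad\text{whenever }\deg P\le d.\tag{8}$$

Let $j$ be the number of true lobes of order at most $d$. If $z(b)<0$, then $f_b'\ge-e_b'\geq \frac12|z(b)|\,t^{d-1}$ near $0$, so $b\in\{a_1,\dots,a_j\}$. Also $\deg Q_j\le d$, since either $j=0$ or $d_j+1\le o_j\le d$.

With $P=Q_j$, every term of (8) is non-negative. Hence $z$ vanishes outside $\{a_1,\dots,a_j\}$. Since $j\le d$, Lagrange interpolation in (8) shows that it vanishes at these points too. This contradicts the choice of $d$. $\square$

For lobes with exponents, the criterion reads $p_j>d_j$.

## 5. Limits on Estimation

We now consider unique BRDFs and image errors $\|e\|_q\le\varepsilon$, where $0<\varepsilon\le1$. Throughout this section, lobes are unclamped and we assume:

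- **(A1)** The true lobes have exponents, with $p_j>d_j$ for all $j$.
- **(A2)** Either $q=\infty$, or $q=2$ and the first lobe is interior.

Put $d_0=0$ when $q=\infty$ and $d_0=-3/2$ when $q=2$. In both cases, define $\gamma$ by (2).

### 5.1. A Sequence of Scales

Both bounds use the same distances from the horn. Starting from $\eta_0=\varepsilon$, define

$$r_j=\eta_{j-1}^{1/(p_j-d_{j-1})},\qquad \eta_j=r_j^{\,p_j-d_j}\qquad(1\le j\le K),$$

and let $\mu_j(t)=\eta_jt^{d_j}$ for $0\le j\le K$. Then

$$\varepsilon=\eta_0\le\eta_1\le\dots\le\eta_K=\varepsilon^\gamma.$$

Since $r_{j+1}=r_j^{(p_j-d_j)/(p_{j+1}-d_j)}$, we also have $r_1\le\dots\le r_K\le1$.

The three functions $\mu_{j-1}$, $\mu_j$ and $t^{p_j}$ agree at $t=r_j$. Their exponents satisfy $d_{j-1}\le d_j<p_j$, so

$$\mu_j\le\mu_{j-1}\ \text{ for }t\le r_j,\qquad \mu_{j-1}\le\mu_j\le t^{p_j}\ \text{ for }t\ge r_j.\tag{9}$$

Iterating (9), and using the ordering of the $p_j$ and of the $r_j$, gives

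$$\mu_j(t)\le\max\{t^{p_i},\mu_{i-1}(t)\}\qquad(j\ge i\geq 1,\ 0<t\le1),\tag{10}$$

$$\mu_0(r_j)\le r_j^{p_j}.\tag{11}$$

### 5.2. The Lower Bound

**Proposition 3.** *Under (A1) and (A2), for every $\varepsilon\in(0,1]$ there is a BRDF $\mathbf g$, with directions $\mathcal B$, such that*

$$\|\rho_{\mathbf g}-\rho_{\mathbf f}\|_q\le\varepsilon\qquad\text{and}\qquad \operatorname{err}(\mathbf f,\mathbf g)\ge c\,\varepsilon^\gamma.$$

*In fact, each extra lobe of $\mathbf g$ contributes intensity at least $c\,\varepsilon^\gamma$ throughout $U$.*

*Proof.* If $d_K=0$, then $K=1$ and $\gamma=1$, and we add one extra lobe with profile $\varepsilon t$. Otherwise, let $k\in\{1,2\}$ be the first index with $d_k\ge1$. By (A2), $k=2$ occurs only when $q=\infty$, and then $d_1=d_0$ and $\eta_1=\varepsilon$. In either case,

$$r_k^{\,p_k-d_0}=\varepsilon.\tag{12}$$

For a small $\delta>0$, independent of $\varepsilon$, put

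$$\pi_b(t)=\sum_{j=k}^K\delta^jc_j(b)\,\mu_j(t),\qquad b\in\mathcal B.$$

By Lemma 1, $\sum_b\pi_b(\ell_b)=0$. Fix a smooth $\zeta$ with values in $[0,1]$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Define

$$g_b(t)=\begin{cases}f_b(t)+\zeta(t/r_k)\,\pi_b(t),&b\in\{a_1,\dots,a_k\},\\ f_b(t)+\pi_b(t),&\text{other }b\in\mathcal B.\end{cases}$$

Every $g_b$ vanishes at $0$. We check that $g_b'>0$ in three cases.

*Extra directions.* Here $g_b=\pi_b$ is a polynomial with positive coefficients.

*Directions $b=a_i$ with $i>k$.* The terms of $\pi_b$ with $j<i$ are positive, and those with $j\ge i$ are controlled by (10). Since $d_{i-1}\ge1$,

$$t\,g_b'(t)\ge c\,t^{p_i}+c\,\delta^{i-1}\mu_{i-1}(t)-C\delta^i\big(t^{p_i}+\mu_{i-1}(t)\big).$$

The constants do not depend on $\delta$, so this is positive for small $\delta$.

*Directions $b=a_i$ with $i\le k$.* For $t\le r_k$, the profile is unchanged. For $t\ge r_k$ and $j\ge k$, (9) and (10) give $\mu_j(t)\le t^{p_k}\le t^{p_i}$. Hence $t\,g_b'(t)\ge(c-C\delta)\,t^{p_i}>0$.

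So $\mathbf g$ is a valid BRDF. Its image error comes only from the cutoff:

$$e=\sum_{i\le k}\big(\zeta(\ell_{a_i}/r_k)-1\big)\,\pi_{a_i}(\ell_{a_i}).$$

For $t\le2r_k$ and $j\geq k$, we have $\mu_j(t)\le2^{d_j}\mu_j(r_k)\le Cr_k^{p_k}$. Thus $|e|\le C\delta r_k^{p_k}$, which equals $C\delta\varepsilon$ when $q=\infty$.

When $q=2$, we have $k=1$ and $0<a_1<1$. The error is then confined to $x_1,x_2\le Cr_1$. These normals lie within distance $Cr_1$ of the horns and satisfy $\mathbf v^\top\mathbf n\le Cr_1$, so they occupy image area at most $Cr_1^3$. By (12),

$$\|e\|_2\le C\delta r_1^{p_1+3/2}=C\delta\varepsilon.$$

In both cases, a small fixed $\delta$ gives $\|e\|_q\le\varepsilon$. Finally, every extra lobe satisfies $g_b(t)\ge\delta^Kc_K(b)\,\varepsilon^\gamma t^{d_K}$. Taking $\phi$ proportional to $Q_K$ in (4) completes the proof. $\square$

The image $\rho_{\mathbf f}$ is consistent with both BRDFs. Any estimator therefore makes an error of order at least $\varepsilon^\gamma$ on one of them.

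**Remark 1.** *The competitor can itself be chosen unique.*

Indeed, consider the case $d_K\ge1$. For $b\notin\{a_1,\dots,a_k\}$, the polynomial $\pi_b$ is positive and increasing on a small interval $(0,\tau]$. Multiply it by a smooth non-decreasing factor that is flat at $0$, positive for $t>0$ and equal to $1$ beyond $\tau$. The true lobes then keep their orders and the extra lobes have infinite order, so Proposition 2 applies. The change in the image tends to zero with $\tau$. When $d_K=0$, do the same to the extra lobe.

### 5.3. A Matching Upper Bound

Proposition 3 uses at most $2K+1$ lobes. We now show that no number of lobes can do better, by transferring information outward from the horn.

Let $\lambda_b(x)=\ell_b(x)/(x_1+x_2)$. It depends only on the ray through $x$ and is at most $1$. On compact subsets of $X$ it is bounded below, uniformly in $b$. Fix $t_0>0$ with $(0,2t_0]^2\subset X$. A *window* is a function $W\in C_c^\infty(X)$, and we write $W_R(x)=R^{-2}W(x/R)$.

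**Lemma 2.** *Let $\|e\|_q\le\varepsilon$, let $d\ge0$ be an integer, let $\deg P\le d+1$, and let $W$ be a window. Define*

$$J=\sum_bP(b)\int_X W_R\,\lambda_b^{-d-1}\,e_b(\ell_b)\,dx.$$

*If $0<r\le R\le1$, and either $d\ge1$ or $r=R$, then*

$$|J|\le C\Big(\frac Rr\Big)^d\Big(\varepsilon r^{d_0}+\sum_b|P(b)|\max_{t\le t_0r}|e_b(t)|\Big).\tag{13}$$

*Here $C$ may also depend on $d$, $P$, a compact subset of $X$ containing the support of $W$, and bounds on finitely many derivatives of $W$.*

*Proof.* We use only the bound on $e$ in $L^q(X,x_2\,dx)$, which follows from (3) when $q=2$. Replacing $e_b(t)$ by $e_b(Rt)$ replaces this bound by $\varepsilon R^{d_0}$, and replaces $r$ by $r/R$. So we may assume $R=1$.

Write $x=\sigma(1-y,y)$, so that $dx=\sigma\,d\sigma\,dy$. Choose $\sigma_0\in(0,t_0]$ smaller than every value of $\sigma$ on the support of $W$. Choose $\kappa_0,\dots,\kappa_d\in C_c^\infty(\sigma_0/2,\sigma_0)$ such that, for $0\le m\le d$, the integral $\int\sigma^m\kappa_i\,d\sigma$ is $1$ if $m=i$ and $0$ otherwise. Put

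$$M_i(y)=\int\sigma^{i+1}W\,d\sigma,\qquad \Psi(\sigma,y)=\sum_{i=0}^dM_i(y)\,r^{-i-1}\kappa_i(\sigma/r).$$

On every ray, $\Psi$ and $\sigma W$ have the same moments up to degree $d$. Hence

$$u(\sigma,y)=\frac1{d!}\int_\sigma^\infty(\sigma-\tau)^d\big(\Psi(\tau,y)-\tau W(\tau,y)\big)\,d\tau$$

vanishes for $\sigma\le\sigma_0r/2$. It also vanishes outside the union of segments from the origin to the support of $W$. So $u\in C_c^\infty(X)$, and $\partial_\sigma^{d+1}u=\sigma W-\Psi$.

The part of $u$ that comes from $W$ does not depend on $r$. The rest is $\sum_iM_i(y)r^{d-i}V_i(\sigma/r)$, where each $V_i$ is smooth on $[0,\infty)$ and vanishes beyond $\sigma_0$. Thus all derivatives of $u$ formed from $\sigma\partial_\sigma$ and $\partial_y$ are bounded uniformly in $r$. We have

$$\partial_1=\partial_\sigma-\frac y\sigma\,\partial_y,\qquad \partial_2=\partial_\sigma+\frac{1-y}\sigma\,\partial_y.$$

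It follows that $\nu=D_{P,d+1}(u/\sigma)$ satisfies $|\nu|\le C\sigma^{-d-2}$.

For smooth $g$, integrate by parts in $x$, apply (7), and integrate by parts in $\sigma$. This gives

$$\int g(\ell_b)\,\nu\,dx=P(b)\iint\lambda_b^{-d-1}\,g(\sigma\lambda_b)\,(\sigma W-\Psi)\,d\sigma\,dy.$$

The identity extends to continuous $g$ by uniform approximation. Taking $g=e_b$ and summing,

$$J=\int e\,\nu\,dx+\sum_bP(b)\iint\lambda_b^{-d-1}\,e_b(\sigma\lambda_b)\,\Psi\,d\sigma\,dy.$$

The last sum is bounded as in (13), because $\iint|\Psi|\le Cr^{-d}$ and $\sigma\lambda_b\le t_0r$ on the support of $\Psi$.

On the support of $\nu$, we have $\sigma_0r/2\le\sigma\le2$ and $x_2\ge c\sigma$. For $q=\infty$, the term $|\int e\nu|$ is at most $C\varepsilon\int_{\sigma_0r/2}^2\sigma^{-d-1}d\sigma\le C\varepsilon r^{-d}$, since $d\ge1$ or $r=1$. For $q=2$, the Cauchy–Schwarz inequality bounds it by

$$\varepsilon\Big(\int\nu^2x_2^{-1}\,dx\Big)^{1/2}\le C\varepsilon r^{-d-3/2}.\qquad\square$$

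**Proposition 4.** *Under (A1) and (A2), every BRDF $\mathbf g$ with $\|\rho_{\mathbf g}-\rho_{\mathbf f}\|_q\le\varepsilon\leq 1$ satisfies*

$$\operatorname{err}(\mathbf f,\mathbf g)\le C\varepsilon^\gamma,$$

*where $C$ does not depend on the number of lobes of $\mathbf g$.*

*Proof.* **Step 1: Near the horn.** Define

$$S_j(R)=\sum_bQ_j(b)\,(g_b+f_b)(t_0R).$$

Put $r_0=0$, and read $R^{p_{K+1}}$ as zero. We prove by induction that

$$S_j(R)\le C\big(R^{p_{j+1}}+\mu_j(R)\big)\qquad(r_j\le R\le1,\ R>0).\tag{14}$$

The terms involving $f_b$ are at most $CR^{p_{j+1}}$, so it suffices to bound those involving $g_b$. Fix a non-negative window $W^0$ with integral $1$, supported in $(t_0,2t_0)^2$. Monotonicity gives

$$g_b(t_0R)\le\int W_R^0\,g_b(\ell_b)\,dx.\tag{15}$$

Summing over $b$ bounds $\sum_bg_b(t_0R)$ by $CR^{p_1}+\int W_R^0|e|\,dx$. The last integral is at most $C\varepsilon R^{d_0}$. This proves (14) for $j=0$.

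Now assume (14) for $j-1$, and suppose $d_j\ge1$. Since $r_j\ge r_{j-1}$, we have $S_{j-1}(r_j)\le Cr_j^{p_j}$. Apply Lemma 2 with $d=d_j$ and $r=r_j$, and use (11) and $|e_b|\le g_b+f_b$. For any window, and any multiple $P$ of $Q_{j-1}$ with $\deg P\le d_j+1$, we obtain

$$|J|\le C(R/r_j)^{d_j}\,r_j^{p_j}=C\mu_j(R)\qquad(r_j\le R\le1).\tag{16}$$

Take $P=Q_j$ and $W=W^0$. By (15) and $\lambda_b\le1$,

$$\sum_bQ_j(b)\,g_b(t_0R)\le|J|+CR^{p_{j+1}},$$

which proves (14).

It remains to treat $d_j=0$. Then $j=1$, $q=\infty$ and $\mu_1=\varepsilon$. By symmetry, assume $a_1=0$, so that $Q_1(b)=b$. Put $t=t_0R$, and for $0\le\xi\le2t$ let

$$A_b(\xi)=g_b\big((1-b)\xi+2bt\big)-g_b\big((1-b)\xi\big)\ge0.$$

The first true lobe does not depend on $x_2$, and $|e|\le\varepsilon$ extends to the closure of $X$. Therefore

$$\sum_bA_b(\xi)=\rho_{\mathbf g}(\xi,2t)-\rho_{\mathbf g}(\xi,0)\le CR^{p_2}+2\varepsilon.$$

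If $b\ge\frac12$, then $g_b(t)\le A_b(0)$. If $b\le\frac12$, then

$$(1-b)\int_0^{2t}A_b=\int_{2(1-b)t}^{2t}g_b-\int_0^{2bt}g_b\ \ge\ 2bt\,\big(g_b(t)-A_b(0)\big).$$

In both cases, $b\,g_b(t)\le A_b(0)+\frac1{2t}\int_0^{2t}A_b$. Summing over $b$ completes the induction.

**Step 2: Light in wrong directions.** By (14), $S_K(1)\le C\varepsilon^\gamma$. Apply Lemma 2 with $P=Q_K$, $d=d_K$ and $r=R=1$. Choose a non-negative window of integral $1$, supported at points whose coordinates both exceed those of a given $x\in X$. Since $Q_K(b)f_b=0$, monotonicity gives

$$\sum_bQ_K(b)\,|e_b(\ell_b(x))|=\sum_bQ_K(b)\,g_b(\ell_b(x))\le J\le C\varepsilon^\gamma.\tag{17}$$

Each window serves a neighborhood of $x$, so (17) is uniform on compact subsets of $X$.

**Step 3: Averaged errors.** We claim that, for $\|\phi\|_{C^2}\le1$ and any window $W$,

$$\Big|\int E_\phi W\,dx\Big|\le C\varepsilon^\gamma,\tag{18}$$

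with $C$ depending on $W$ as in Lemma 2. Call the numbers $\phi^{(i)}(a_j)$, for $1\le j\le K$ and $0\le i<m_j$, the *Hermite data* of $\phi$. By Taylor's theorem, a function with zero Hermite data and bounded $C^2$ norm is at most $CQ_K$ in absolute value.

Put $B_{1,0}=1$. For the other pairs $(j,i)$, put

$$B_{j,i}(b,y)=Q_{j-1}(b)\,(b-a_j)^i\,\lambda_b^{-d_j-1},$$

where $y=x_2/(x_1+x_2)$ labels the ray. In lexicographic order, the Hermite data of these functions form a triangular matrix with non-zero diagonal. Hence

$$\phi(b)=\sum_{j,i}\omega_{j,i}(y)\,B_{j,i}(b,y)+T(b,y),\qquad|T(b,y)|\le CQ_K(b).$$

The $\omega_{j,i}$ are smooth, with derivatives bounded on the support of $W$ uniformly in $\phi$.

Insert this expansion into $\int E_\phi W$. The term $B_{1,0}$ contributes $\int\omega_{1,0}We$, which is $O(\varepsilon)$. Every other pair has $d_j\ge1$. It contributes $O(\eta_j)$ by (16), with $R=1$ and window $\omega_{j,i}W$. The remainder contributes $O(\varepsilon^\gamma)$ by (17). This proves (18).

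**Step 4: Removing the average.** Let $G(b)=(1-b)^2+b^2$. Choose $P$ of degree at most $d_K<2K$ so that $\psi=P/G^K$ has the same Hermite data as $\phi$. Its coefficients are bounded, and $|\phi-\psi|\le CQ_K$. By (17), it suffices to bound $E_\psi$ on $U$.

By (7), the planar Laplacian satisfies $\Delta^KE_\psi=D_{P,2K}\,e$. Let $V\subset X$ be a compact neighborhood of $U$. The symbol of $D_{P,2K}$, divided by that of $\Delta^K$, is bounded. Applying this Fourier multiplier to $e\,\mathbf 1_V$ gives a function $F$ with

$$\|F\|_{L^2(\mathbb R^2)}\le C\varepsilon,\qquad\Delta^K(E_\psi-F)=0\ \text{ in the interior of }V.$$

Let $\Gamma$ be a fundamental solution of $\Delta^K$, and let $\chi$ be a smooth cutoff of sufficiently small support that equals $1$ near the origin. Then $\Delta^K(\chi\Gamma)=\delta_0-\Theta$, where $\delta_0$ is the Dirac mass and $\Theta$ is smooth with small support. Convolving with $E_\psi-F$ gives

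$$E_\psi=F-F*\Theta+E_\psi*\Theta\quad\text{on }U.$$

The first two terms are $O(\varepsilon)$ in $L^2$. The last is uniformly $O(\varepsilon^\gamma)$, by (18) applied to the windows $\Theta(x-\cdot)$ with $x\in U$. $\square$

## 6. Examples, Insights and Applications

**Common models:** Propositions 2–4 give the following thresholds, and the following sharp exponents for $q=\infty$.

| True BRDF | Unique exactly when | $\gamma$ |
|---|---|---|
| Half-angle lobe of exponent $p$ | $p>1$ | $1-1/p$ |
| Lambertian and half-angle lobe, $p\ge1$ | $p>2$ | $1-2/p$ |
| Lambertian, view and half-angle lobes, $1\le p_v\le p_h$ | $p_v>1,\ p_h>3$ | $\frac{p_v-1}{p_v}\cdot\frac{p_h-3}{p_h-1}$ |
| $K$ interior lobes of exponent $p$ | $p>2K-1$ | $1-(2K-1)/p$ |
| $K$ interior lobes of exponents $2,4,\dots,2K$ | always | $\frac12\,3^{1-K}$ |

A few sharp highlights cost little in the exponent. The difficult materials are those with several broad lobes.

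**Application 1 - Two lobes versus three:** The ill-conditioning conjectured in [2] appears even when the number of lobes and their directions are given.

**Proposition 5.** *Let $0<\varepsilon\le\frac12$, and consider only competitors with the same unclamped directions as $\mathbf f$.*

*(i) If $\mathbf f$ has two lobes, both with exponents, then $\|e\|_\infty\le\varepsilon$ implies $\operatorname{err}(\mathbf f,\mathbf g)\le C\varepsilon\log(1/\varepsilon)$.*

*(ii) Suppose $\mathbf f$ has three lobes, and the one in the middle direction has exponent $p$. If $p\le1$, a different competitor has the same image. If $p>1$, some competitor has $\|e\|_\infty\le\varepsilon$ and $\operatorname{err}(\mathbf f,\mathbf g)\ge c\,\varepsilon^{1-1/p}$.*

*Proof.* (i) Let $x\in U$, $t=\ell_{a_1}(x)$ and $0<\theta\le1$. A disk of radius $c\theta$ about $\theta x$ lies in $X$. Moving within it along a level line of $\ell_{a_2}$ gives

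$$|e_{a_1}(\theta t)-e_{a_1}(\kappa\theta t)|\le2\varepsilon$$

for a fixed $\kappa\in(0,1)$. After $O(\log(1/\varepsilon))$ such steps, we reach an argument $\tau\le t_0\varepsilon^{1/p_1}$. There,

$$|e_{a_1}(\tau)|\le\rho_{\mathbf g}(\tau,\tau)+\rho_{\mathbf f}(\tau,\tau)\le C\varepsilon.$$

The same argument applies to $e_{a_2}$.

(ii) Apply the construction in Proposition 2 or Proposition 3 to the middle lobe alone, taking the outer directions as the extra directions. Then add the two outer lobes to both BRDFs. This changes none of the $e_b$. $\square$

**Application 2 - How many pixels are needed:** We idealize $N$ noisy pixels as the image plus Gaussian white noise of level $N^{-1/2}$ on the image plane. Consider testing $\mathbf f$ against all BRDFs with $\int_UE_{Q_K}\,dx\ge\eta$, that is, with at least $\eta$ of weighted light in wrong directions.

**Proposition 6.** *Assume (A1) and (A2) with $q=2$. For small $\eta$, the least $N$ for which some test has total error probability at most $1/3$ is of order $\eta^{-2/\gamma}$.*

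*Proof.* We use the standard argument for convex hypotheses [6]. The images of the alternatives form a convex set. By Propositions 3 and 4, its distance $D$ from $\rho_{\mathbf f}$ has order $\eta^{1/\gamma}$. Project the data onto the direction from $\rho_{\mathbf f}$ to the nearest point of the closure of this set, and threshold halfway. The total error is at most $2\Phi(-\sqrt N D/2)$, where $\Phi$ is the normal distribution function. The Neyman–Pearson lemma, applied to nearly closest alternatives, shows that no test does better. $\square$

For interior Phong lobes with exponents $2,4,\dots,2K$, the least squares exponent is $\gamma=\frac27\,3^{1-K}$. The number of pixels needed therefore has order

$$\eta^{-7\cdot3^{K-1}}.$$

This is $\eta^{-7}$ for one lobe, $\eta^{-21}$ for two and $\eta^{-63}$ for three, although each of these BRDFs is unique.

## 7. Discussion and Future Work

For unclamped lobes under an oblique source, we have found exactly when one image determines a BRDF. For lobes with exponents, we have also found how accurately it does so. Proposition 4 shows that fitting too many lobes, as [2] does before pruning, never costs more than the exponent $\gamma$. Proposition 3 shows that $2K+1$ lobes can already cost that much.

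Our lower bounds remain valid in any larger model. The upper bound needs some restriction on the competitors. If any number of clamped lobes in arbitrary directions is allowed, narrow Phong lobes spread over the sphere approximate every continuous non-negative image, and no stability is possible.

Several cases remain open. Our least squares result assumes that the lobe of smallest exponent is interior. Otherwise, the construction produces errors along a whole boundary arc, and we have not determined the exponent. Our upper bound holds on compact subsets of $X$, and we have not tracked its constant near their boundary. Finally, it would be useful to know the sharp exponent for fits with fewer than $d_K+2$ lobes, and how much a second light source improves it.
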